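# A $(2^\alpha+\varepsilon)$-Approximation for Wireless Capacity Maximization with Power Control for $\alpha\ge1$, and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SINR capacity maximization problem, $n$ sender-receiver pairs lie in a metric space. One has to choose as many of them as possible, with unrestricted transmission powers, so that all chosen transmissions succeed at once. Kesselheim showed that a constant approximation factor is achievable. We determine the best constant for general metrics, under a standard kind of complexity assumption.

For every fixed path-loss exponent $\alpha\ge 1$, gain $\beta>0$ and $\varepsilon>0$, we give a randomized polynomial-time $(2^\alpha+\varepsilon)$-approximation. Its output satisfies the SINR constraints exactly. No polynomial-time algorithm achieves $2^\alpha-\varepsilon$, unless 3SAT has a randomized algorithm with running time $O(2^{n^{1-\gamma}})$ for some $\gamma>0$.

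For metrics of negative type, which include Euclidean spaces of unbounded dimension, the factor drops to $2+\varepsilon$ for every fixed $\alpha>0$. There it drops further to $1+\varepsilon$ if the optimum has to achieve gain $(1+\varepsilon)\beta$. No result needs a fading assumption.

## 1 Introduction

How many transmissions can share a wireless channel? In the physical interference model, the answer depends on the choice of links and of their powers, and these choices are coupled: raising one power forces all others up.

Kesselheim [13] separated the two choices. His greedy algorithm selects links by a condition on distances and assigns powers afterwards. It is a constant-factor approximation in fading metrics [13], and a variant is one in all metrics [14]. The constant is large, because the sufficient condition used by the algorithm is far from the necessary condition used in its analysis. The conclusions of [13] ask how small the constant can be made in fading metrics, and they point out the general lack of hardness results.

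We take up both issues for arbitrary metrics. For $\alpha\ge1$, the upper and the conditional lower bound meet at $2^\alpha$, whatever the gain and the noise. This is the factor by which a signal weakens when its distance doubles.

### 1.1 Formal Description of the Capacity Maximization Problem

We are given a set $\mathcal R$ of $n$ links $i=(s_i,r_i)$ whose endpoints form a metric space $(V,d)$. The length of link $i$ is $d_i=d(s_i,r_i)>0$. A set $S\subseteq\mathcal R$ is *admissible* if there are powers $p_i>0$ such that
$$\frac{p_i}{d_i^\alpha}\ \ge\ \beta\Big(\sum_{j\in S\setminus\{i\}}\frac{p_j}{d(s_j,r_i)^\alpha}+N\Big)\qquad\text{for all }i\in S .$$
Here $\alpha,\beta>0$ are fixed constants and $N\ge0$ is the noise. The task is to find an admissible set of maximum size $\mathrm{OPT}$. A randomized $c$-approximation always returns an admissible set, and the expected size of this set is at least $\mathrm{OPT}/c$. We count operations on real numbers at unit cost.

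Distances between nodes, links and link sets are minimum distances between endpoints. The diameter of a link set $C$ is that of $V(C)$, the multiset of its $2|C|$ endpoints.

Write $K(u,v)=d(u,v)^{-\alpha}$ and call $m_i=\beta d_i^\alpha$ the *mass* of link $i$. Let
$$A(i,j)=m_iK(s_j,r_i)\quad(i\ne j),\qquad A(i,i)=0 .$$
Let $\rho(S)$ be the spectral radius of the principal submatrix $A_S$, taken to be infinite if an entry is infinite. The SINR constraints read $p\ge A_Sp+Nm$. By the Perron–Frobenius theorem, admissible sets have $\rho(S)\le1$. Conversely, if $\rho(S)<1$, then $p=(N+1)(I-A_S)^{-1}m$ is a valid power assignment.

A *walk* with $t\ge0$ steps is a sequence $i_0,\dots,i_t$ of links in which consecutive links differ. Its *weight* is
$$m_{i_0}K(s_{i_0},r_{i_1})\,m_{i_1}\cdots K(s_{i_{t-1}},r_{i_t})\,m_{i_t}.$$
The $t$-step walks in $S$ that end in $i$ have total weight $(A_S^tm)_i$. Hence $\rho(S)<1$ if and only if the walks in $S$ have finite total weight.

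A metric has *negative type* if $\sum_{u,v}c_uc_vd(u,v)\le0$ whenever $\sum_uc_u=0$. All subsets of $\ell_1$ and $\ell_2$ have this property. Throughout, $\kappa=1$ for such metrics and $\kappa=2^\alpha$ otherwise.

### 1.2 Our Results

For fixed $\alpha,\beta,\varepsilon>0$ we prove the following. All algorithms are randomized and run in polynomial time.

* In general metrics there is a $(\max\{2,2^\alpha\}+\varepsilon)$-approximation (Corollary 12).
* Under the randomized Almost-Exponential Time Hypothesis, there is no polynomial-time $(2^\alpha-\varepsilon)$-approximation, even for links of equal length (Theorem 14). So for $\alpha\ge1$ our factor is optimal.
* In metrics of negative type there is a $(2+\varepsilon)$-approximation. Against the optimum for gain $(1+\varepsilon)\beta$, the factor is $1+\varepsilon$ (Corollary 12).
* For $\alpha\ge1$, the $k$ channel problem of [13] has a $(2^\alpha+0.55)$-approximation in general metrics, with $k$ part of the input (Corollary 13).

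The degree of the polynomial depends on $\alpha$, $\beta$ and $\varepsilon$, and it is very large.

The proof has three parts. First, almost all links of a set with $\rho$ bounded away from $1$ can be grouped into clusters of constant size, each of which acts on the others like a small point mass. Second, we optimize over fractional selections of clusters. The point masses must obey a non-convex spectral constraint, for which we construct cutting planes that lose only a factor $2^\alpha$. Third, we round the fractional solution with arbitrarily small further loss.

### 1.3 Related Work

The problem is NP-hard already in the plane [1]. Constant factors for fixed power assignments were obtained in [7, 8], and by linear programming in [9]. For power control, the closest results are those of Kesselheim [13, 14]; Wan et al. [20] treat bounded powers. The analyses in [13, 14] lose the reciprocal of the greedy threshold, which exceeds $4\cdot3^\alpha$, times further constants.

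Bodlaender and Halldórsson [2], building on [7], show hardness within $2^{\zeta(1-o(1))}$, where $\zeta$ plays the role of $\alpha$. Their reduction from independent set lets $\zeta$ grow with $n$, so it gives no bound for a fixed exponent. Halldórsson and Tonoyan [10] note the absence of APX-hardness results in geometric settings. Our lower bound rests on Manurangsi's theorem on dense subgraphs [16]. It uses the two-distance metrics familiar from dispersion problems [18].

Several tools are borrowed. Proposition 1 is a form of signal strengthening [11]. Proposition 3 is a variant of the necessary conditions in [13, 14], and Proposition 4 reuses Kesselheim's bound on indirect interference [13]. We also use shifting [12], random partitions [4, 5, 17], and rounding by exponential clocks [3, 15]. The feasibility proof relies on a kernel estimate of Frazier, Nazarov and Verbitsky [6].

## 2 Admissible Sets in General Metrics

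We begin with conditions that a large part of every admissible set satisfies. The first step creates slack.

**Proposition 1.** *A set $S$ with $\rho(S)\le1$ can be partitioned into two sets with $\rho\le1/2$.*

*Proof.* Let $p$ and $p'$ be positive right and left Perron vectors of $A_S$, and put $f(i,j)=p'_iA(i,j)p_j$. Row $i$ and column $i$ of $f$ each sum to at most $p'_ip_i$. Let $U$ be one side of a maximum cut for the edge weights $f(i,j)+f(j,i)$. Moving one link does not improve the cut, so $\sum_{j\in U}(f(i,j)+f(j,i))\le p'_ip_i$ for $i\in U$. Write a Perron vector of $A_U$ as $(t_ip_i)_{i\in U}$. Then
$$\rho(U)\sum_{i\in U}p'_ip_it_i^2=\sum_{i,j\in U}f(i,j)t_it_j\le\sum_{i,j\in U}f(i,j)\frac{t_i^2+t_j^2}2\le\frac12\sum_{i\in U}p'_ip_it_i^2 .\qquad\square$$

Passing to the larger part halves the number of links, but also the bound on the spectral radius. For $\alpha\ge1$ in general metrics, the two effects will cancel.

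From now on, fix $\lambda\in(0,1)$ and $\varepsilon$ such that $1/\varepsilon\ge20$ is an integer. Put
$$M=2^\alpha\Big(1+\frac{6^{\alpha/2}}{\beta\varepsilon}\Big),\qquad H=\frac{480}{\varepsilon}\Big(1+\frac{3\alpha}\varepsilon\Big),\qquad M'=2M\Big(1+\frac{2M}\varepsilon\Big)(H+6)^\alpha .$$
Choose $F\ge3H+4$ with $\big(\frac{F+2H}{F-2H}\big)^\alpha\le1+\varepsilon$. A small constant $\delta\in(0,\varepsilon\lambda]$ is fixed later, and Theorem 2 then supplies integers $h\ge2$ and $q$.

**Constants hidden in $O(\cdot)$ depend only on $\alpha,\beta,\lambda,\varepsilon$, and never on $\delta,h,q$.**

For a set $C$ with $\rho(C)\le\lambda$, define
$$\mu_C(i)=\sum_{t\ge0}\lambda^{-t/2}(A_C^tm)_i,\qquad \mu(C)=\sum_{i\in C}\mu_C(i).$$
We call $\mu(C)$ the *effective mass* of $C$. Without the safety margin $\lambda^{-t/2}$, it would be the total power that $C$ needs against one unit of outside interference. As a sum over walks, $\mu$ is superadditive on disjoint sets.

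Given a *shift* $a\in\{0,\dots,h-1\}$, let $g_b=2^{a+bh}$ for $b\in\mathbb Z$. A nonempty link set $C$ has *level* $b$ if its longest link has length in $(g_{b-1},g_b]$. Its *pieces* are the connected components of the graph on $C$ that joins $i$ and $j$ when $d(i,j)\le4g_{b-1}$. We call $C$ a *cluster* if
$$|C|\le q,\qquad\rho(C)\le\lambda,\qquad\mu(C)\le\delta g_b^\alpha,\qquad\operatorname{diam}(C)\le Hg_b,$$
and each piece has diameter at most $g_b$. Let $\mathcal C_b$ be the set of clusters of level $b$. The sets $\mathcal C_{\ge b}$, $\mathcal C_{>b}$ and $\mathcal C$ are the corresponding unions. For each cluster $C$ and each of its pieces $P$, fix endpoints $v_C\in V(C)$ and $v_P\in V(P)$.

A *selection* is a vector $x\in\mathbb R_{\ge0}^{\mathcal C}$ that satisfies, for all $v\in V$ and each of the at most $n$ levels $b$ that occur,
$$\sum_{C\in\mathcal C_{\ge b}:\ d(v,C)\le2g_b}x_C\le1,\tag{1}$$
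$$\sum_{C\in\mathcal C_b:\ d(v,C)\le Fg_b}\mu(C)\,x_C\le\delta g_b^\alpha,\tag{2}$$
$$\sum_{C\in\mathcal C_{>b}}x_C\sum_{y\in V(C)}\Big(1+\frac{d(v,y)}{g_b}\Big)^{-\alpha}\le M'.\tag{3}$$
Its value is $\operatorname{val}(x)=\sum_C|C|x_C$.

Interference over long distances needs one more condition. Define
$$\sigma_b^x(v)=\sum_{C\in\mathcal C_b:\ v_C=v}\mu(C)x_C,\qquad K_b(u,v)=(d(u,v)+2Hg_b)^{-\alpha}.$$
Products of functions on $V$ are taken pointwise. For a symmetric nonnegative matrix $G$ on $V$ and $\sigma\ge0$, let $\|\sigma\|_G$ be the spectral radius of $G\operatorname{diag}(\sigma)$. Equivalently, it is the least $c\ge0$ with $(f\sigma)^\top G(f\sigma)\le c\sum_vf(v)^2\sigma(v)$ for all $f$.

**Theorem 2.** *For every $\delta>0$ there are $h$ and $q$ such that the following holds in every metric. If $\rho(S)\le\lambda$, then for some shift there is a selection $x^*\in\{0,1\}^{\mathcal C}$ with $\operatorname{val}(x^*)\ge(1-6\varepsilon)|S|$ and $\|\sigma_b^{x^*}\|_{K_b}\le\lambda+\delta$ for all $b$.*

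The clusters are constructed in Appendix A, using the next two propositions. Let
$$w(i,j)=\min\Big\{1,\frac{\min\{d_i,d_j\}^\alpha}{d(i,j)^\alpha}\Big\},\qquad w(i,i)=1,\qquad c_1=\min\{1,\beta^{2/\alpha}/3\}.$$

**Proposition 3.** *If $\rho(S)\le1$, there is $S_0\subseteq S$ with $|S_0|\ge(1-\varepsilon)|S|$ such that*

*(a) $\sum_{j\in S_0}w(i,j)\le M$ for all $i\in S_0$;*

*(b) $\sum_{j\in S_0:\,d_j\ge t}\min\{1,t^\alpha/d(v,j)^\alpha\}\le M$ for all $v\in V$ and $t>0$;*

*(c) $d(s_j,r_i)\ge c_1\min\{d_i,d_j\}$ for all $i,j\in S_0$.*

*Proof.* Let $i\ne j$, $d_i\le d_j$ and $z=\max\{d_i,d(i,j)\}$. One of $d(s_j,r_i)$ and $d(s_i,r_j)$ is at most $2z$, and the other is at most $2z+d_j$. Therefore
$$\sqrt{A(i,j)A(j,i)}\ge\beta\Big(\frac{d_id_j}{2z(2z+d_j)}\Big)^{\alpha/2}\ge\beta\Big(\frac{d_i^2}{6z^2}\Big)^{\alpha/2}=\beta6^{-\alpha/2}w(i,j).$$
Take $p>0$ with $A_Sp\le p$. The inequality of arithmetic and geometric means gives
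$$\sum_{i\ne j}\sqrt{A(i,j)A(j,i)}\le\sum_{i\ne j}A(i,j)\frac{p_j}{p_i}\le|S|.$$
So all but $\varepsilon|S|$ links $i$ satisfy $\sum_{j\in S}w(i,j)\le2^{-\alpha}M$. These links form $S_0$, and (a) holds.

For (b), let $i$ be closest to $v$ among the links in the sum. Each link $j$ in the sum has $d(i,j)\le2d(v,j)$, so its term is at most $2^\alpha w(i,j)$.

For (c), we may assume $i\ne j$ and $z:=d(s_j,r_i)\le\min\{d_i,d_j\}$. Then $d(s_i,r_j)\le3\max\{d_i,d_j\}$. Hence $1\ge A(i,j)A(j,i)\ge\beta^2(\min\{d_i,d_j\}/(3z))^\alpha$. $\square$

**Proposition 4.** *For every $\eta>0$ there is $\eta'>0$, depending only on $\eta,\alpha,\beta,\lambda,\varepsilon$, with the following property. Let $\rho(S)\le\lambda$, and let $U\subseteq S_0$ have diameter at most $D$. If $\sum_{i\in U}m_i\le\eta'D^\alpha$, then $\mu(U)\le\eta D^\alpha$.*

*Proof.* Take $\eta'\le1$ and let $Z_t=\mathbf 1^\top A_U^tm$. We bound $Z_t$ in two ways.

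First, $D^{-\alpha}m\mathbf 1^\top\le A_U+I$ entrywise. Multiply by $A_U^t$ and compare spectral radii. The left side has rank one and trace $D^{-\alpha}Z_t$, so $Z_t\le2\lambda^tD^\alpha$.

Second, let $\bar Z_t\ge Z_t$ be the same sum of weights, with consecutive links allowed to coincide. In such a sequence, consider a shortest link $i$. For a neighbor $j$ in the sequence, (c) shows that $m_iK(s_j,r_i)$ and $m_iK(s_i,r_j)$ are at most $\beta c_1^{-\alpha}w(i,j)$. If $i$ lies between $j$ and $j'$, then (c) and the triangle inequality give
$$d(s_j,r_{j'})\le(2+1/c_1)\max\{d(s_j,r_i),d(s_i,r_{j'})\}.$$
It follows that
$$K(s_j,r_i)\,m_i\,K(s_i,r_{j'})\le O(1)\,K(s_j,r_{j'})\,\big(w(i,j)+w(i,j')\big).$$
Remove $i$ from the sequence, and sum over its $t+1$ possible positions and, using (a), over $i$. This yields $\bar Z_t\le(t+1)c_2\bar Z_{t-1}$ with $c_2=O(1)$. Combining both bounds,
$$\mu(U)\le D^\alpha\sum_{t\ge0}\min\big\{2\lambda^{t/2},\ \lambda^{-t/2}(t+1)!\,c_2^t\,\eta'\big\}.$$
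By dominated convergence, the series tends to $0$ with $\eta'$. $\square$

## 3 Selection and Power Control Algorithm

The algorithm computes a fractional selection, rounds it, and obtains the powers from the linear system of Section 1.1.

### 3.1 Computing a Fractional Selection

If $K_b$ is positive semidefinite, then $\|\sigma\|_{K_b}$ is convex in $\sigma$. In a general metric this fails. However, we can build a positive semidefinite substitute tailored to any given vector. This is the only source of the factor $2^\alpha$.

**Proposition 5.** *Given $b$ and $\pi\in\mathbb R_{\ge0}^V$, one can compute in polynomial time a positive semidefinite matrix $Q$ with $0\le Q\le\kappa K_b$ entrywise and $\pi^\top Q\pi\ge\pi^\top K_b\pi$.*

*Proof.* For negative type, all matrices $(e^{-td(u,v)})_{u,v}$ with $t>0$ are positive semidefinite by Schoenberg's theorem [19]. Since $K_b$ is a positive multiple of $\int_0^\infty t^{\alpha-1}e^{-2Hg_bt}e^{-td}\,dt$, we can take $Q=K_b$.

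For a general metric, let $I_t$ be the 0/1 matrix indicating $d(u,v)\le t$. Fix $t\ge0$ and put $\nu=I_t\pi$. Define
$$\psi(u,z)=I_t(u,z)\sqrt{\pi(z)/\nu(u)},\qquad Q_t=\psi\psi^\top,$$
where rows with $\nu(u)=0$ are zero. Each row of $\psi$ has Euclidean norm at most $1$. Rows $u$ and $v$ have disjoint supports if $d(u,v)>2t$. Thus $Q_t$ is positive semidefinite and $0\le Q_t\le I_{2t}$.

With all sums running over the support of $\pi$,
$$\pi^\top I_t\pi=\sum_z\pi(z)\nu(z),\qquad\pi^\top Q_t\pi=\sum_z\pi(z)\Big(\sum_u\frac{I_t(u,z)\pi(u)}{\sqrt{\nu(u)}}\Big)^2 .$$
The Cauchy–Schwarz inequality gives
$$\sqrt{\pi^\top I_t\pi\cdot\pi^\top Q_t\pi}\ \ge\ \sum_{u,z}I_t(u,z)\pi(u)\pi(z)\sqrt{\frac{\nu(z)}{\nu(u)}}\ \ge\ \pi^\top I_t\pi .$$
The last step pairs $(u,z)$ with $(z,u)$ and uses $y+1/y\ge2$. Hence $\pi^\top Q_t\pi\ge\pi^\top I_t\pi$.

Now let $0=t_0<\dots<t_r$ be the distances occurring in $V$, and let $k(t)=(t+2Hg_b)^{-\alpha}$. Put $\omega_j=k(t_j)-k(t_{j+1})$ for $j<r$ and $\omega_r=k(t_r)$, so that $K_b=\sum_j\omega_jI_{t_j}$. The matrix $Q=\sum_j\omega_jQ_{t_j}$ satisfies $\pi^\top Q\pi\ge\pi^\top K_b\pi$ and
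$$Q(u,v)\le\sum_{j:\ t_j\ge d(u,v)/2}\omega_j\le k\big(d(u,v)/2\big)\le2^\alpha K_b(u,v).\qquad\square$$

**Proposition 6.** *In polynomial time one can find a shift and a selection $x$ such that $\|\sigma_b^x\|_{K_b}\le(1+\varepsilon)\kappa(\lambda+\delta)$ for all $b$, and $\operatorname{val}(x)\ge(1-7\varepsilon)|S|$ for all $S\subseteq\mathcal R$ with $\rho(S)\le\lambda$.*

*Proof.* There are at most $n^q$ clusters. For each shift and each integer $z\le n$, run the ellipsoid method in $[0,1]^{\mathcal C}$ with the linear constraints (1)–(3) and $\operatorname{val}(x)\ge(1-\varepsilon)z$.

Suppose the current point $x$ satisfies these constraints. For each $b$ with $\sigma=\sigma_b^x\ne0$, an approximate eigenvector computation gives $f\ge0$ such that $\pi=f\sigma$ has
$$\zeta:=\frac{\pi^\top K_b\pi}{\sum f^2\sigma}\ge\frac{\|\sigma\|_{K_b}}{1+\varepsilon}.$$
If $\zeta\le\kappa(\lambda+\delta)$ for all $b$, accept $x$. Otherwise take a violating $b$, compute $Q$ by Proposition 5, and put $\xi(v)=(Q\pi)(v)^2/\pi^\top Q\pi$. Applying Cauchy–Schwarz to $\pi^\top Q\pi=\sum(Q\pi)f\sigma$ yields
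$$\xi^\top\sigma\ge\frac{\pi^\top Q\pi}{\sum f^2\sigma}\ge\zeta>\kappa(\lambda+\delta).$$

Now take any $\sigma'\ge0$. Put $\pi'=(Q\pi)\sigma'\ge0$ and $Z=\sum(Q\pi)^2\sigma'=\pi'^\top Q\pi$. As $Q$ is positive semidefinite,
$$Z^2\le(\pi'^\top Q\pi')(\pi^\top Q\pi)\le\kappa\|\sigma'\|_{K_b}\,Z\cdot\pi^\top Q\pi .$$
This means $\xi^\top\sigma'\le\kappa\|\sigma'\|_{K_b}$. So the linear inequality $\xi^\top\sigma_b^{x'}\le\kappa(\lambda+\delta)$ cuts off $x$, and it holds for every $x'\ge0$ with $\|\sigma_b^{x'}\|_{K_b}\le\lambda+\delta$.

Consider the shift of Theorem 2 and $z=\operatorname{val}(x^*)$. The vectors $x^*$, $0$ and the unit vectors scaled by $1/(2q)$ satisfy (1)–(3) and all possible cuts. By convexity, the whole cube
$$(1-\varepsilon)x^*+\big[0,\ \varepsilon/(2q|\mathcal C|)\big]^{\mathcal C}$$
is never cut. This run therefore accepts a point after polynomially many steps. We return the accepted point of largest value over all runs. $\square$

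### 3.2 Rounding

Fix the selection $x$, write $\sigma_b=\sigma_b^x$, and discard clusters with $x_C=0$. While $K_b$ underestimates the interference between clusters, the following kernel will overestimate it:
$$\hat K_b(u,v)=\max\{d(u,v)-2Hg_b,\ g_b\}^{-\alpha}.$$
It is within $O(1)$ factors of $(g_b+d(u,v))^{-\alpha}$. So $\hat K_b=O(K)$, and $1/\hat K_b$ satisfies the triangle inequality up to an $O(1)$ factor. Equivalently,
$$\hat K_b(u,v)\hat K_b(v,z)\le O(1)\,\hat K_b(u,z)\big(\hat K_b(u,v)+\hat K_b(v,z)\big).\tag{4}$$

By the choice of $F$, we have $\hat K_b\le(1+\varepsilon)K_b+g_b^{-\alpha}I_{Fg_b}$. By (2), the rows of $g_b^{-\alpha}I_{Fg_b}\operatorname{diag}(\sigma_b)$ sum to at most $\delta$. Hence
$$\|\sigma_b\|_{\hat K_b}\le(1+\varepsilon)^2\kappa(\lambda+\delta)+\delta<\Lambda:=(1+\varepsilon)^4\kappa\lambda .$$
So the linear system $\varphi_b=\mathbf 1+\Lambda^{-1}\hat K_b(\sigma_b\varphi_b)$ has a positive solution. For $C,C'\in\mathcal C_b$, put
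$$\Gamma(C,C')=\hat K_b(v_C,v_{C'})\frac{\varphi_b(v_{C'})}{\varphi_b(v_C)}.\qquad\text{Then}\quad\sum_{C'\in\mathcal C_b}\Gamma(C,C')\mu(C')x_{C'}\le\Lambda.\tag{5}$$

Let $\theta=(1-\varepsilon)^3\min\{1,1/\Lambda\}$. We always regard a piece together with its cluster. For a piece $P$ of $C\in\mathcal C_b$, let $\mathcal N_P$ be the set of clusters in $\mathcal C_b$ within distance $2g_b$ of $v_P$, and let $z_P$ be their total $x$-value. Let $\bar z_P$ be the total $x$-value of the clusters in $\mathcal C_{>b}$ within the same distance. By (1), $z_P+\bar z_P\le1$.

The rounding has four steps.

1. Each cluster $C$ draws an independent exponential random variable of rate $x_C$, called its *clock*. Each piece $P$ tosses an independent coin with success probability $\theta z_P/(1-\theta\bar z_P)\le1$.
2. A piece $P$ of $C$ is *proposed* if its coin succeeds and $C$ has the smallest clock in $\mathcal N_P$.
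3. Levels are processed in decreasing order. A proposed piece $P$ of a cluster of level $b$ is *accepted* unless an accepted piece of a higher-level cluster is within distance $2g_b$ of $v_P$.
4. Let $Y_C$ be the sum of $\mu_C(i)$ over the links in proposed pieces of $C$. For $C\in\mathcal C_b$ and $v\in V$, put
$$X_C=\sum_{C'\in\mathcal C_b}\Gamma(C,C')Y_{C'},\qquad W_b(v)=\sum_{C'\in\mathcal C_b}\hat K_b(v,v_{C'})Y_{C'},\qquad W_{<b}=\sum_{b'<b}W_{b'}.$$
A link $i$ in an accepted piece of $C\in\mathcal C_b$ joins $\mathcal L_b$ if
$$X_C\le1-\varepsilon\qquad\text{and}\qquad W_{<b}(s_i)+W_{<b}(r_i)\le\sqrt\delta .\tag{6}$$

The output is $\mathcal L=\bigcup_b\mathcal L_b$.

Accepted pieces $P,P'$ of different clusters $C,C'$ with levels $b\le b'$ satisfy
$$d(P,P')>g_b.\tag{7}$$
For $b<b'$, this follows from Step 3 and $\operatorname{diam}(P)\le g_b$. For $b=b'$, a violation would put both clusters into both $\mathcal N_P$ and $\mathcal N_{P'}$, contradicting Step 2. In particular, no link is output twice.

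### 3.3 Feasibility of the Solution

The first test in (6) controls interference within a level. The second ensures that lower levels barely amplify the interference between links of higher levels.

**Theorem 7.** *If $\delta$ is small enough in terms of $\alpha,\beta,\lambda,\varepsilon$, then the output always satisfies $\rho(\mathcal L)<1$.*

We use the following result. For a matrix $G$ and a vector $\tau\ge0$, write $G^{(t)}=G(\operatorname{diag}(\tau)G)^{t-1}$.

**Fact 8** (Frazier, Nazarov and Verbitsky [6, Theorem 1.1]). *Let $G$ be a symmetric positive matrix on $V$ with $1/G(u,v)\le c_3(1/G(u,z)+1/G(z,v))$ for all $u,v,z$. Let $\|\tau\|_G\le c_4<1$. Then, with $c_5$ depending only on $c_3$ and $c_4$,*
$$\sum_{t\ge1}G^{(t)}(u,v)\le G(u,v)\exp\big(c_5\,G^{(2)}(u,v)/G(u,v)\big)\qquad\text{for all }u,v\in V .$$

In [6] the constant is written as a function of the norm. The proof there uses only an upper bound on it.

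*Proof of Theorem 7.* Let $u$ be a sender and $v$ a receiver of links in $\mathcal L_{\ge b}$. Define
$$\Phi_b(u,v)=\sum_{\text{walks }i_0,\dots,i_t\text{ in }\mathcal L_{<b}}K(u,r_{i_0})\cdot\text{weight}\cdot K(s_{i_t},v).$$
All factors are finite, by (7) and because clusters have $\rho\le\lambda$. We show by induction on $b$ that the walks in $\mathcal L_{<b}$ have finite total weight, and that
$$\Phi_b(u,v)\le c\,K(u,v)\big(W_{<b}(u)+W_{<b}(v)\big)\tag{8}$$
for a constant $c=O(1)$ determined below. Both claims are trivial at the lowest level.

Assume them for $b$. By (6), $\Phi_b\le\eta K$ with $\eta=2c\sqrt\delta$. Take $\delta$ so small that $\beta\eta<1$ and
$$\gamma:=\frac{1+\eta}{1-\beta\eta}\le\min\{\lambda^{-1/2},1+\varepsilon\}.$$
For $u,v$ belonging to $\mathcal L_{>b}$, the difference $\Phi_{b+1}(u,v)-\Phi_b(u,v)$ is a sum over the walks in $\mathcal L_{\le b}$ that visit $\mathcal L_b$. We bound it in three steps.

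*Removing lower levels.* The *trace* of such a walk arises by deleting the links of $\mathcal L_{<b}$ and merging consecutive copies of the same link. Fix a trace $j_0,\dots,j_t$ and sum over all walks with this trace. There are $t+2$ passages: from $u$ to $j_0$, between consecutive links of the trace, and from $j_t$ to $v$. Each is either direct or a detour through $\mathcal L_{<b}$, so it contributes at most $1+\eta$ times the direct factor $K$.

A return from a link $j$ to itself through $\mathcal L_{<b}$ contributes $\Phi_b(s_j,r_j)m_j\le\beta\eta$. Summing over the number of returns gives at most $1/(1-\beta\eta)$ per position of the trace. So the total is at most $\gamma^{t+2}$ times the term of the trace itself.

*Contracting clusters.* Split the trace into maximal runs inside one cluster. Assign the factor $\gamma^{t'+1}\le\gamma\lambda^{-t'/2}$ to a run with $t'$ steps, which leaves one factor $\gamma$ over. By the definition of $\mu_C$, all possible runs in $C$ together contribute at most $\gamma Y_C$. By (7) and $\operatorname{diam}(C)\le Hg_b$, a step from $C$ to $C'\ne C$ has factor at most $\hat K_b(v_C,v_{C'})$. Likewise, the factors at the two ends are at most $\hat K_b(u,v_C)$ and $\hat K_b(v_{C'},v)$.

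Let $\tau$ place mass $\gamma Y_C$ at $v_C$ for every cluster $C$ that contributes to $\mathcal L_b$. We have shown
$$\Phi_{b+1}(u,v)-\Phi_b(u,v)\le\gamma\sum_{t\ge2}\hat K_b^{(t)}(u,v).\tag{9}$$

*Summing the series.* By (6), $\hat K_b(\tau\varphi_b)\le\gamma(1-\varepsilon)\varphi_b$ on the support of $\tau$. Hence $\|\tau\|_{\hat K_b}\le1-\varepsilon^2$. By (4) and (6),
$$\hat K_b^{(2)}(u,v)/\hat K_b(u,v)=O\big(W_b(u)+W_b(v)\big)=O(\sqrt\delta).$$
Apply Fact 8 and the bound $e^y-1\le2y$ for $0\le y\le1$. For small $\delta$, the right side of (9) is at most $O(1)K(u,v)(W_b(u)+W_b(v))$. This last constant does not depend on $c$, and we take it as $c$. This proves (8) for $b+1$.

For finiteness, consider again the walks in $\mathcal L_{\le b}$ that visit $\mathcal L_b$. The parts before the first and after the last visit contribute finite factors by induction. The first two steps bound the part in between by a series that converges because $\|\tau\|_{\hat K_b}<1$. Beyond the highest level, finiteness means $\rho(\mathcal L)<1$. $\square$

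## 4 Deriving the Approximation Factor

It remains to count the links in $\mathcal L$.

**Theorem 9.** *If $\delta$ is small enough in terms of $\alpha,\beta,\lambda,\varepsilon$, then every $S\subseteq\mathcal R$ with $\rho(S)\le\lambda$ satisfies*
$$\mathbf E|\mathcal L|\ge(1-15\varepsilon)\min\Big\{1,\frac1{\kappa\lambda}\Big\}\,|S| .$$

We first compute the probabilities in Steps 1–3, and then show that Step 4 removes little.

**Observation 10.** *Let $P$ be a piece of $C\in\mathcal C_b$.*

*(a) $P$ is proposed with probability $\theta x_C/(1-\theta\bar z_P)\le x_C/\varepsilon$.*

*(b) $P$ is accepted with probability exactly $\theta x_C$.*

*(c) If $P'$ is a piece of another cluster $C'\in\mathcal C_b$, the probability that both are proposed is at most twice the product of the two individual probabilities.*

*Proof.* The clock of $C$ is smallest in $\mathcal N_P$ with probability $x_C/z_P$. Together with $\theta\le1-\varepsilon$, this gives (a).

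We prove (b) by downward induction on $b$. Two pieces of one cluster in $\mathcal C_{>b}$ are more than $4g_b$ apart. By (7), so are accepted pieces of different clusters in $\mathcal C_{>b}$. Thus every cluster counted in $\bar z_P$ has exactly one piece within distance $2g_b$ of $v_P$, and at most one of all these pieces is accepted. So $P$ is blocked in Step 3 with probability exactly $\theta\bar z_P$. This event is independent of the clocks and coins of level $b$, and (b) follows from (a).

For (c), suppose both pieces are proposed and $C$ has the smaller clock. Then $C\notin\mathcal N_{P'}$, and $C$ is first in $\mathcal N_P\cup\mathcal N_{P'}$. The latter has probability at most $x_C/z_P$. By memorylessness, $C'$ is then first in $\mathcal N_{P'}$ with probability $x_{C'}/z_{P'}$. The other order is symmetric, and the coins are independent. $\square$

**Proposition 11.** *For every piece $P$ of a cluster $C$, we have $\Pr[X_C>1-\varepsilon\mid P\text{ proposed}]=O(\delta)$.*

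*Proof.* Let $C\in\mathcal C_b$, and drop the index $b$ from $g,\hat K,\varphi,\sigma$. We first note that for $\tau\ge0$ and a number $\omega$,
$$\hat K\tau\le\omega\ \text{ on }V\qquad\Longrightarrow\qquad\hat K(\tau\varphi)\le O(\omega)\,\varphi .\tag{10}$$
Indeed, $\varphi=\mathbf 1+\hat K\pi$ with $\pi=\sigma\varphi/\Lambda$, so (4) gives
$$\hat K(\tau\varphi)(u)\le\omega+\sum_z\pi(z)\sum_v\hat K(u,v)\tau(v)\hat K(v,z)\le\omega+O(\omega)(\hat K\pi)(u).$$
Taking a unit point mass for $\tau$ shows that all values of $\Gamma$ on this level are $O(g^{-\alpha})$.

Call $C',C''\in\mathcal C_b$ *near* if $d(v_{C'},v_{C''})\le Fg$, and *far* otherwise. The proposals of $C'$ depend only on its own coins and on the clocks of clusters in $\mathcal C_b$ within distance $(H+2)g$ of $v_{C'}$. Since $F\ge3H+4$, far clusters depend on disjoint sets of random variables. For any piece $P'$ of $C'$, Observation 10 and (2) give
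$$\mathbf E\Big[\sum_{C''\text{ near }C'}Y_{C''}\ \Big|\ P'\text{ proposed}\Big]\le\mu(C')+\frac2\varepsilon\delta g^\alpha=O(\delta g^\alpha).\tag{11}$$

Call $C'$ *exposed* if it has a piece $P'$ with $\bar z_{P'}>\varepsilon$. Split $X_C=X_1+X_2+X_3$ into the terms of clusters near $C$, of far exposed clusters, and of far unexposed clusters. Conditioning on $P$ being proposed does not affect the distributions of $X_2$ and $X_3$.

*Near clusters.* By (11), the conditional expectation of $X_1$ is $O(\delta)$.

*Exposed clusters.* Let $\tau$ be the part of $\sigma$ that comes from exposed clusters. By the definition of exposure, for each $u\in V$,
$$(\hat K\tau)(u)\le\frac1\varepsilon\sum_{C''\in\mathcal C_{>b}}x_{C''}\sum_{y\in V(C'')}\ \sum_{C'\in\mathcal C_b:\ d(y,C')\le2g}\mu(C')x_{C'}\hat K(u,v_{C'}).$$
In the innermost sum, $d(y,v_{C'})\le(H+2)g$, so $\hat K(u,v_{C'})=O((g+d(u,y))^{-\alpha})$. Applying (2) and then (3) gives $\hat K\tau=O(\delta)$. By (10) and Observation 10(a), $\mathbf EX_2=O(\delta)$.

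*Unexposed clusters.* These satisfy $\mathbf EY_{C'}\le\theta\mu(C')x_{C'}/(1-\varepsilon)$. By (5), $\mathbf EX_3\le\theta\Lambda/(1-\varepsilon)\le(1-\varepsilon)^2$. Only near pairs contribute to the variance. Letting $C'$ range over the clusters in $X_3$, and applying (11) to each piece of $C'$, we get
$$\operatorname{Var}X_3\le\sum_{C'}\Gamma(C,C')\,O(g^{-\alpha})\,\mathbf E\Big[Y_{C'}\sum_{C''\text{ near }C'}Y_{C''}\Big]\le O(\delta)\,\mathbf EX_3=O(\delta).$$

If $X_C>1-\varepsilon$, then one of $X_1$, $X_2$ and $X_3-\mathbf EX_3$ exceeds $\varepsilon(1-\varepsilon)/3$. The inequalities of Markov and Chebyshev complete the proof. $\square$

*Proof of Theorem 9.* By Observation 10(b), the accepted pieces contain $\theta\operatorname{val}(x)$ links in expectation. By Observation 10(a) and Proposition 11, the first test in (6) removes $O(\delta)\operatorname{val}(x)$ of them in expectation.

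For the second test, sum its left side over all links in accepted pieces. The variable $Y_C$ is independent of acceptance at higher levels. So the expectation of this sum is
$$\sum_b\sum_{C\in\mathcal C_b}\mathbf E[Y_C]\sum_{C'\in\mathcal C_{>b}}\theta x_{C'}\sum_{y\in V(C')}\hat K_b(y,v_C).$$
We have $\mathbf EY_C\le\delta g_b^\alpha x_C/\varepsilon$, and the two inner sums together are $O(g_b^{-\alpha})$ by (3). The expectation is therefore $O(\delta)\operatorname{val}(x)$. Each link that fails the test contributes more than $\sqrt\delta$, so $O(\sqrt\delta)\operatorname{val}(x)$ links fail in expectation.

For small $\delta$, we obtain $\mathbf E|\mathcal L|\ge(1-\varepsilon)\theta\operatorname{val}(x)$. The claim follows from $\theta\ge(1-7\varepsilon)\min\{1,1/(\kappa\lambda)\}$ and Proposition 6. $\square$

**Corollary 12.** *For fixed $\alpha,\beta,\varepsilon>0$, capacity maximization with power control has a randomized polynomial-time approximation with factor $\max\{2,2^\alpha\}+\varepsilon$ in general metrics and $2+\varepsilon$ in metrics of negative type. Against the optimum for gain $(1+\varepsilon)\beta$, the respective factors are $2^\alpha+\varepsilon$ and $1+\varepsilon$.*

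*Proof.* Apply Theorems 7 and 9 with a sufficiently small accuracy parameter. For the first claim take $\lambda=1/2$. Proposition 1 gives a set $S$ with $\rho(S)\le\lambda$ and $|S|\ge\mathrm{OPT}/2$, and
$$\min\{1,2/\kappa\}\cdot\mathrm{OPT}/2=\mathrm{OPT}/\max\{2,\kappa\}.$$
For the second claim take $\lambda=1/(1+\varepsilon)$. Every set that is admissible for gain $(1+\varepsilon)\beta$ has $\rho\le\lambda$. $\square$

In the *$k$ channel problem*, one seeks $k$ disjoint admissible sets of maximum total size $\mathrm{OPT}_k$.

**Corollary 13.** *For fixed $\alpha\ge1$ and $\beta>0$, the $k$ channel problem has a randomized polynomial-time $(2^\alpha+0.55)$-approximation in general metrics.*

*Proof.* We may assume $k\le n$. Let $c=2^\alpha+0.005$, and fill the channels one at a time by running the $c$-approximation on the unused links. If $z$ links have been used, the unused part of some optimal channel has at least $(\mathrm{OPT}_k-z)/k$ links. So each round multiplies the expected value of $\mathrm{OPT}_k-z$ by at most $1-1/(ck)$. The resulting factor is at most
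$$\frac1{1-e^{-1/c}}\le c+\frac12+\frac1{12c}\le2^\alpha+0.55 .\qquad\square$$

## 5 A Matching Lower Bound

The *Almost-Exponential Time Hypothesis* (Almost-ETH) [16] states that for no constant $\gamma>0$ can 3SAT on $n$ variables be decided in time $O(2^{n^{1-\gamma}})$. The revised version of [16] introduces it in place of the original Exponential Time Hypothesis, which it reports as refuted. Its randomized form also excludes bounded-error algorithms.

**Theorem 14.** *Fix $\alpha,\beta,\varepsilon>0$ and $N\ge0$. Under Almost-ETH, capacity maximization with power control in general metrics has no deterministic polynomial-time $(2^\alpha-\varepsilon)$-approximation. Under randomized Almost-ETH, it has no randomized one. Both statements hold even if all links have length $1$.*

The reduction starts from the following consequence of [16, Theorem 1]. The reduction behind it is deterministic, so it applies under both forms of the hypothesis.

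**Fact 15** (Manurangsi). *Assume Almost-ETH and fix $\eta>0$. No polynomial-time algorithm, given a graph and an integer $t$, distinguishes graphs with a $t$-clique from graphs in which any $t$ vertices span at most $\eta\binom t2$ edges.*

*Proof of Theorem 14.* We may assume $2^\alpha-\varepsilon\ge1$. We may also assume that $t$ exceeds any given constant, since otherwise exhaustive search decides the instance.

Let $D=\lceil(\beta t)^{1/\alpha}/2\rceil$. Create one link of length $1$ for each vertex. All four distances between the endpoints of two links are $2D$ if the vertices are adjacent, and $D$ otherwise. Every triangle either has all sides in $[D,2D]$, or has two equal sides of length at least $1$ and one side of length $1$. So this is a metric.

The links of a $t$-clique have $\rho=\beta(t-1)/(2D)^\alpha<1$. In the first case, therefore, $\mathrm{OPT}\ge t$.

In the second case, let $U$ be an admissible set of size $z$ with $2^{-\alpha}t\le z\le t$. It contains at most $\eta t^2$ ordered adjacent pairs. As $A_U$ is symmetric,
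$$1\ge\rho(U)\ge\frac{\mathbf 1^\top A_U\mathbf 1}z\ge\frac\beta{D^\alpha}\Big(z-1-\frac{\eta t^2}z\Big).$$
This implies
$$z\le\frac{D^\alpha}\beta+1+2^\alpha\eta t=\big(2^{-\alpha}+2^\alpha\eta+o(1)\big)\,t\qquad(t\to\infty).$$
For small $\eta$ and large $t$, this is less than $t/(2^\alpha-\varepsilon/2)$, which is less than $t$. Subsets of admissible sets are admissible, so $\mathrm{OPT}<t/(2^\alpha-\varepsilon/2)$.

A deterministic $(2^\alpha-\varepsilon)$-approximation thus distinguishes the two cases. A randomized one never returns more than $\mathrm{OPT}$ links, so it returns at least $\mathrm{OPT}/(2^\alpha-\varepsilon/2)$ links with constant probability. Repeating it distinguishes the cases with bounded error. $\square$

## 6 Conclusions and Open Problems

For fixed $\alpha\ge1$ and $\beta>0$, and under randomized Almost-ETH, the polynomial-time approximation threshold of capacity maximization with power control in general metrics is $2^\alpha$. The obstacle is the accumulation of many weak signals, which already occurs among links of equal length. Differing link lengths and the choice of powers add nothing to the factor.

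Some gaps remain in our results. For $\alpha<1$ at the exact gain, we place the threshold only between $2^\alpha$ and $2$. The same factor $2$, which comes from Proposition 1, separates our result for negative type from an approximation scheme at the exact gain. For $k$ channels, our bounds differ by an additive $0.55$. Our arguments discard links by counting, so they do not cover weighted links.

Finally, our algorithm is far from practical. It would be interesting to know how close to $2^\alpha$ one can get with a deterministic algorithm as simple as the greedy rule of [13].

## A Proof of Theorem 2

We start from the set $S_0$ of Proposition 3. We first split it into well-separated groups of links of comparable length. Then we merge groups that lie close to longer links. The first part uses the random partitions of [4].

**Fact 16** (Mendel and Naor [17, Lemma 3.1]). *For every $\Delta>0$, a finite metric space has a random partition into parts of diameter at most $\Delta$ with the following property. For $0<t\le\Delta/8$, each closed ball $B(v,t)$ lies in one part with probability at least $\big(|B(v,\Delta/8)|/|B(v,\Delta)|\big)^{16t/\Delta}$.*

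In particular, the ball is cut with probability at most $\frac{16t}\Delta\ln\frac{|B(v,\Delta)|}{|B(v,\Delta/8)|}$.

### A.1 Forming Groups

Let $J$ be a sufficiently large integer, depending on $\alpha,\beta,\lambda,\varepsilon,\delta$, and put $h=3J/\varepsilon$. Draw $a_0\in\{0,\dots,h-1\}$ and $a_1\in\{J+1,\dots,2J\}$ independently and uniformly. Define
$$\ell_b^+=2^{a_0+bh},\qquad\ell_b^-=2^{3J}\ell_{b-1}^+,\qquad g_b=2^{a_1}\ell_b^+ .$$
Up to renumbering the levels, these $g_b$ correspond to the shift $(a_0+a_1)\bmod h$. For large $J$,
$$(H+10)g_{b-1}\le\ell_b^-\le\ell_b^+\le2^{-J-1}g_b\le g_b/8 .\tag{12}$$
*Band* $b$ consists of the links of $S_0$ with length in $(\ell_b^-,\ell_b^+]$. By Proposition 3(b), a ball of radius $2^{3J}\ell_b^+=2^h\ell_b^-$ meets at most $M2^{\alpha h}$ links of band $b$. For large $J$, we have $\ln(M2^{\alpha h})\le J(1+3\alpha/\varepsilon)$.

We delete links by four rules. Each deletes any given link with probability at most $\varepsilon$.

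*Rule 1.* Delete the links that lie in no band. This has probability $3J/h=\varepsilon$. For the other rules, condition on $a_0$.

*Rule 2.* Let $F'=2(F+H)$, and take $\eta'$ from Proposition 4 for $\eta=\delta/F'^\alpha$. Delete a link $i$ of band $b$ if
$$\sum_{j\in S_0:\ d_j\le d_i,\ d(i,j)\le F'g_b}\frac{m_j}{(F'g_b)^\alpha}>\eta' .$$
A link $j$ appears in this sum only when $F'g_b\ge\max\{d_j,d(i,j)\}$. Over all $J$ values of $a_1$, its terms form part of a geometric series with sum at most $\beta w(i,j)/(1-2^{-\alpha})$. By Proposition 3(a), the displayed sum has expectation $O(1/J)$. For large $J$, Markov's inequality gives the claimed probability.

*Rule 3.* Partition the senders of band $b$ by Fact 16 with $\Delta=Hg_b/2\le2^{3J}\ell_b^+$. Delete a link if the ball of radius $5g_b$ around its sender is cut. Summed over the $J$ values of $a_1$, the logarithms in the cutting probability telescope to at most $3\ln(M2^{\alpha h})$. So the probability is at most $\frac{160}H\cdot3(1+3\alpha/\varepsilon)=\varepsilon$. The remaining links of one part form a *group*.

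*Rule 4.* Partition the senders of band $b$ a second time, with $\Delta=2^J\ell_b^+$. Delete a link if the ball of radius $5\ell_b^+$ around its sender is cut. This has probability at most $80\cdot2^{-J}J(1+3\alpha/\varepsilon)\le\varepsilon$. Call these parts *cells*.

Fix an outcome in which at most $4\varepsilon|S|$ links are deleted. Among the remaining links of band $b$, senders in different groups are more than $5g_b$ apart. Senders in different cells are more than $5\ell_b^+$ apart.

### A.2 Merging Groups into Clusters

We process the bands in increasing order and maintain a family of disjoint *current sets*, initially empty. A current set of level $b'$ has diameter at most $Hg_{b'}$. It *touches* a link $j$ if $j$ is an undeleted link of a band above $b'$ within distance $5g_{b'}$. When band $b$ is reached, all current sets have level below $b$, and they touch only links of bands $b$ and higher. Band $b$ is handled in three steps.

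1. While there is a link $j$ of band $b$ such that the sets touching it contain at least $2M/\varepsilon$ links in total, delete all links touched by these sets.
2. Each current set that still touches a link of band $b$ is *absorbed* by one such link.
3. The remaining links of each group of band $b$, together with the sets they absorbed, form a new current set if there are any. It has level $b$ and replaces the absorbed sets.

By (12), every link deleted in one iteration of Step 1 is within distance $\ell_b^-$ of an endpoint of $j$. By Proposition 3(b), there are at most $2M$ such links. The sets that caused the deletion never touch a link again, so they are charged only once. Hence Step 1 deletes at most $\varepsilon|S|$ links over all bands. It also ensures that each link absorbs fewer than $2M/\varepsilon$ links.

If a link $j$ of band $b$ absorbs a set of level $b'$, all nodes of that set are within distance $(H+5)g_{b'}\le\ell_b^+$ of one endpoint of $j$. Represent each link of a new set by a sender of its group: its own sender if it belongs to the group, and otherwise the sender of the absorbing link. Both endpoints of a link are within $2\ell_b^+$ of its representative. This has four consequences for the sets created at level $b$.

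* Their diameter is at most $Hg_b/2+4\ell_b^+\le Hg_b$.
* Any two of them are more than $5g_b-4\ell_b^+>4g_b$ apart.
* Links within distance $4g_{b-1}\le\ell_b^+$ have representatives in the same cell. So each piece has diameter at most $2^J\ell_b^++4\ell_b^+\le g_b$.
* Each has at most $q:=\lceil(1+2M/\varepsilon)M2^{\alpha h}\rceil$ links.

Let $x^*$ indicate the sets that are current at the end, which we call *final*. They contain at least $(1-6\varepsilon)|S|$ links, have $\rho\le\lambda$, and touch nothing.

### A.3 Verifying the Conditions

Fix $b$. A link in a final set of level above $b$ either belongs to a band above $b$, or lies in a set of level at most $b$ that was absorbed by a link of a band above $b$. In the second case, call the absorbing link its *anchor*.

*Condition (1).* It suffices to show, for every $b$, that a final set $C$ of level $b$ is more than $4g_b$ away from every other final set $C'$ of level at least $b$. For equal levels this was shown above. Otherwise let $i\in C'$. If $i$ belongs to a band above $b$, then $d(C,i)>5g_b$, because $C$ touches nothing. If $i$ lies in an absorbed set of level $b$, that set differs from $C$, so $d(C,i)>4g_b$. In the remaining case, both endpoints of $i$ are within $(H+5)g_{b-1}\le g_b$ of its anchor, which is more than $5g_b$ away from $C$.

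*Condition (2).* Let $U$ be the union of the final sets of level $b$ within distance $Fg_b$ of $v$. Its diameter is at most $F'g_b$. If $U$ is nonempty, its longest link belongs to band $b$ and survived Rule 2. Hence $\sum_{j\in U}m_j\le\eta'(F'g_b)^\alpha$, and Proposition 4 gives $\mu(U)\le\delta g_b^\alpha$. Superadditivity yields (2). It also yields $\mu(C)\le\delta g_b^\alpha$ for each final set $C$ of level $b$, so the final sets are clusters.

*Condition (3).* Links in bands above $b$ have length at least $g_b$. By Proposition 3(b), the terms $(1+d(v,j)/g_b)^{-\alpha}$ of these links $j$ sum to at most $M$. Each endpoint of $j$, or of a link with anchor $j$, contributes to (3) at most $(H+6)^\alpha$ times the term of $j$. There are at most $2(1+2M/\varepsilon)$ such endpoints. So the left side of (3) is at most $M'$.

*The spectral bound.* Take $p>0$ with $A_Sp\le\lambda p$. For the final sets $C$ of level $b$, put
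$$p_C=\sum_{i\in C}p_i,\qquad f_C=\sum_{C'\ne C}K_b(v_C,v_{C'})\,p_{C'},$$
where $C'$ also ranges over the final sets of level $b$. For $i\in C$ and $j\in C'$, we have $K(s_j,r_i)\ge K_b(v_C,v_{C'})$. Therefore, on $C$,
$$p\ \ge\ \frac1\lambda A_Cp+\frac{f_C}\lambda m\ \ge\ \lambda^{-1/2}A_Cp+\frac{f_C}\lambda m .$$
Iterating this inequality gives $p_i\ge\mu_C(i)f_C/\lambda$, and so $\mu(C)f_C\le\lambda p_C$. Since also $\mu(C)K_b(v_C,v_C)\le\delta$, we conclude
$$\sum_{C'}\mu(C)K_b(v_C,v_{C'})\,p_{C'}\le(\lambda+\delta)\,p_C .$$
The matrix on the left has spectral radius $\|\sigma_b^{x^*}\|_{K_b}$, and the vector $(p_C)$ is positive. Hence $\|\sigma_b^{x^*}\|_{K_b}\le\lambda+\delta$. $\square$
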